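# Diversity Subsampling with an Unknown Density: Optimal Subsamples of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only part of a large data set can be labeled, one often wants that part to resemble an independent sample from a chosen target distribution. The diversity subsampling (DS) algorithm of Shang, Apley, and Mehrotra pursues this goal by inverse-density weighting, periodically re-estimating the density of the remaining data. Its existing guarantee assumes a known density, a fixed subsample size, bounded weights, and no updating. We analyze the algorithm with kernel density estimates and updating, for an arbitrary unknown density and for subsample sizes ranging from a constant to a fraction of the data. We show that it asymptotically comes as close to an independent target sample as any selection rule can, including rules that know the density. Our conditions on the bandwidth and update frequency are necessary and sufficient. We also give a finite-sample error bound, and show that the worst-case limiting error with $U$ rounds of estimation is $(1+o(1))\log U/(8U)$.

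## 1. Introduction

In many supervised learning problems, predictors are plentiful and responses are expensive. A simple random subsample spends most of the labeling budget where the data are dense. Diversity subsampling instead aims at a uniform, or otherwise customized, distribution of the selected points.

Let $X_1,\dots,X_N\in\mathbb R^q$ be i.i.d. with density $f$, and let $G$ be a target distribution with density $g$. The DS algorithm of Shang et al. (2022) selects $\mathcal S_n=\{Z_1,\dots,Z_n\}$ without replacement, using weights $g(X_i)/\hat f(X_i)$. After every $M$ selections it recomputes the estimate $\hat f$ from the remaining points. Their Theorem 1 states that $(Z_1,\dots,Z_n)$ converges in distribution to $G^n$ when $n$ is fixed, $g/f$ is bounded, and the true $f$ is used throughout. It therefore does not address estimation, updating, or the depletion of sparse regions.

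With known weights, DS is sampling/importance resampling (Rubin 1987). Skare et al. (2003) give convergence rates for fixed $n$. Thams et al. (2023) justify tests on resamples of size $o(\sqrt N)$, for square-integrable weights that are known or estimated accurately enough. Rosén (1972) and Gordon (1983) treat large sampling fractions with weights that never change. Block and Polyanskiy (2023) and Shin et al. (2026) obtain sharp guarantees for selecting one point with known weights. Delyon and Portier (2016) study inverse kernel density weights for integration, under smoothness assumptions. Closest to our setting, Hassanaly et al. (2021) propose uniform subsampling with acceptance probabilities $\min(1,\tau/\hat f)$. The resulting capped distribution is our benchmark. To our knowledge, no earlier result covers weights that are repeatedly re-estimated from the points left by previous selections.

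We measure error by the expected fraction of $\mathcal S_n$ that must be replaced to obtain an exactly i.i.d. sample, and strengthen the theorem of Shang et al. in four ways. First, $f$ is unknown and needs no smoothness, and $g/f$ may be unbounded. For fixed $n$ we obtain convergence in total variation. Second, uniformly in $n$, the error relative to $G$ is $\int(g-Nf/n)_++o(1)$, and no rule can beat this integral (Theorem 2 and Corollary 1). Third, we give a finite-sample bound that also covers nonintegrable targets, such as $g\equiv1$ with Gaussian data (Theorem 1). Lastly, the updating term in this bound has the sharp constant, and our tuning conditions are necessary (Theorems 3 and 4).

As an example, let $f$ equal $1/2$ on one half of the unit cube and $3/2$ on the other, with a uniform target and $n=N/2$. The sparse half should supply 50% of the subsample. Without updating it supplies about 39.4% in the limit, however accurate the initial estimate. With $U$ rounds the shortfall is asymptotic to $\log U/(8U)$, and no other example is worse to leading order.

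Section 2 describes the algorithm, and Section 3 defines the benchmark. Section 4 proves the guarantees, Section 5 establishes their sharpness, and Section 6 concludes.

## 2. The DS Algorithm with Density Updating

Let $f$ be any probability density, $F$ its distribution, and $S=\{f>0\}$. The target is a Borel function $g:\mathbb R^q\to[0,\infty)$ with $p=F(g>0)>0$. Neither its scale nor its values outside $S$ affect the algorithm.

The kernel $K$ is a Lipschitz probability density with $K(0)>0$ and $K(z)\le Ce^{-c|z|}$, where $|z|$ is the maximum norm. The Gaussian kernel is an example. Write $K_h(z)=h^{-q}K(z/h)$ and $\log_+u=\log\max(u,1)$. Constants $C$ and $c$ depend only on $q$ and $K$.

**Procedure 1 (DS with kernel estimates).**

*Input:* the data, $g$, $n$, a bandwidth $h$, and a round size $M$.

1. Compute $a(z)=N^{-1}\sum_{j\text{ remaining}}K_h(z-X_j)$.
2. Select $M$ points successively without replacement, with probabilities proportional to $g(X_j)/a(X_j)$.
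3. Repeat steps 1 and 2, stopping at the $n$th selection. If all remaining weights vanish, complete the subsample arbitrarily.

*Output:* $\mathcal S_n=\{Z_1,\dots,Z_n\}$.

Kernel estimation is among the options listed by Shang et al. We omit their rescaling step and the perturbation they add to handle discrete data.

***Continuous-time form.*** We use the classical exponential clocks for successive sampling (see Gordon 1983). Let $E_1,\dots,E_N$ be independent standard exponentials, independent of the data. Let $D_t$ be the set selected by time $t$, where we identify points with their indices. Let $\sigma(t)$ be the latest update time not exceeding $t$, counting time $0$ as an update. Recursively over the rounds, set

$$
a_t(z)=\frac1N\sum_{j\notin D_t}K_h(z-X_j),\qquad
\Lambda_t(z)=\int_0^t\frac{ds}{a_{\sigma(s)}(z)},\qquad
D_t=\{j:E_j\le g(X_j)\Lambda_t(X_j)\}.
$$

A remaining point is selected at rate $g(X_j)/a_{\sigma(t)}(X_j)$, which is finite because $K(0)>0$. By memorylessness, the order of selection follows Procedure 1.

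***Coupling with acceptance-rejection sampling.*** The same clocks define an oracle that knows $f$:

$$
O_t=\{j:1-e^{-E_j}\le t\,g(X_j)/f(X_j)\}.
$$

Points enter $O_t$ in the order used by sequential Poisson sampling (Ohlsson 1998). We will show that DS selects nearly the same points as this oracle.

## 3. Generalization of the Target to Large Subsamples

A large subsample cannot follow $g$ in regions that contain too few data. Put $m(t)=\int\min(f,tg)$. This function is continuous and concave, and increases from $0$ to $p$. For $0<\rho<p$, let $\tau(\rho)$ solve $m(\tau)=\rho$, and let $G_\rho$ have the *capped density*

$$
g_\rho=\min\{f,\tau(\rho)g\}/\rho .
$$

For a distribution $G$, define

$$
d(\mathcal S_n,G)=\inf\frac1n\,\mathbb E\,\big|\mathcal S_n\setminus\{Y_1,\dots,Y_n\}\big|,
$$

where the infimum is over couplings with $(Y_1,\dots,Y_n)\sim G^n$. Changing $G$ changes $d$ by at most the total variation (TV) distance between the two choices. For Procedure 1, write $d_n=d(\mathcal S_n,G_{n/N})$.

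The following elementary bound, whose one-point version underlies Block and Polyanskiy (2023), explains why $G_\rho$ is the right benchmark.

**Proposition 1.** *Let any rule select $n=\rho N<pN$ distinct data points, and let $\pi$ be the density of a randomly chosen selected point. For every $\gamma\ge0$,*

$$
\int(\pi-\gamma g)_+\ \ge\ \int(g_\rho-\gamma g)_+ .
$$

*If $g$ is the density of a distribution $G$ on $S$, then*

$$
d(\mathcal S_n,G)\ge \mathrm{TV}(G_\rho,G)=\int(g-f/\rho)_+ .
$$

*Proof.* A set $B$ contains $NF(B)$ data points on average, so $\pi\le f/\rho$. Hence

$$
\int(\pi-\gamma g)_+=1-\int\min(\pi,\gamma g)\ge\big(1-m(\gamma\rho)/\rho\big)_+ .
$$

Equality holds for $\pi=g_\rho$, both when $\gamma\rho\le\tau(\rho)$ and when $\gamma\rho>\tau(\rho)$. For the second claim, counting points in $B$ gives $d(\mathcal S_n,G)\ge\int_B(\pi-g)$. Take $B=\{\pi>g\}$ and $\gamma=1$. ∎

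Let $\tau=\tau(n/N)$. Then $|O_\tau|$ is binomial with mean $n$. Given the index set $O_\tau$, its points are i.i.d. from $G_{n/N}$. Discarding the largest indices, or adding fresh draws, produces an exact i.i.d. sample of size $n$. Thus

$$
n\,d_n\le\mathbb E\big[|\mathcal S_n\setminus O_\tau|+(|O_\tau|-n)_+\big],
\qquad \mathbb E\big||O_\tau|-n\big|\le\sqrt n. \tag{1}
$$

For $n=o(N)$ we use a mild condition on the target, which Corollary 1 removes. Call $g$ *regular* if the envelopes

$$
\bar g_h(x)=\operatorname*{ess\,sup}_{|v-x|<h}g(v)1_S(v)
$$

converge in $L^1$, as $h\to0$, to a function $\bar g_0$ that vanishes a.e. outside $S$. It suffices that $g1_S$ be bounded and vanish outside a compact set on which $f>0$ a.e. We always normalize a regular $g$ to be a probability density vanishing outside $S$, and denote its distribution by $G$.

## 4. Theoretical Performance Analysis

We first show that the kernel estimates follow a scalar recursion (Lemmas 1 and 2). We then compare that recursion with the capped density (Lemma 3). Small subsamples need one further argument (Lemma 4).

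### 4.1. The Density of the Remaining Data

For $x\in S$, use the algorithm's actual update times to define

$$
\ell_t(x)=\frac{g(x)}{f(x)}\int_0^te^{\ell_{\sigma(s)}(x)}\,ds,\qquad r_t(x)=f(x)e^{-\ell_t(x)}.
$$

Set $r_t=0$ outside $S$. On $S$ we have

$$
r_t=r_{\sigma(t)}\exp\{-(t-\sigma(t))g/r_{\sigma(t)}\},\qquad f-tg\le r_t\le f. \tag{2}
$$

Fix $\tau\ge0$ and an auxiliary parameter $L\ge1$. To track the overlap with the oracle, define, for $\theta\in\{0,\tau\}$,

$$
a_t^\theta(z)=\frac1N\sum_{j\notin D_t\cup O_\theta}K_h(z-X_j),\qquad
r_t^\theta=\min\{r_t,(f-\theta g)_+\}.
$$

We bound their difference by an error that does not involve the dynamics. Choose $\kappa\in(0,1)$ with $K(z)\ge K(0)/2$ for $|z|\le\kappa$, and fix a grid of cubes of side $\kappa h$. Given $x\in S$, label the cubes $Q_i$, $i\in\mathbb Z^q$, so that $x\in Q_0=Q_0(x)$. Put $k_i(z)=\int_{Q_i}K_h(z-v)\,dv$. Then $\sum_ik_i=1$, and $k_i\ge k_*:=\kappa^qK(0)/2$ on $Q_i$.

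Let $\bar K_j=\sup\{K((z-v)/h):z\in Q_0,\ v\in Q_j\}$. Choose a positive integer $b\le CL$ with $\sum_{|j|>b}\bar K_j\le e^{-L}$. Set

$$
C_1=55/k_*,\qquad C_2=1+4C_1,\qquad c_1=1/(9C_1),\qquad R=\lceil e^2C_2L\rceil+1.
$$

With $F_N$ the empirical distribution, define

$$
\begin{aligned}
\Psi^\theta(x,\lambda)&=\min\{f(x)e^{-\lambda g(x)},\,(f(x)-\theta g(x))_+\},\\
A_i&=\max_\theta\sup_{z,\ \lambda\ge0}\Big|\frac1N\sum_jK_h(z-X_j)1\{X_j\in Q_i,\ j\notin O_\theta,\ E_j>\lambda g(X_j)\}-k_i(z)\Psi^\theta(x,\lambda)\Big|,\\
T_i&=h^{-q}\sum_{|j|>b}\bar K_jF_N(Q_{i+j}),\\
\eta(x)&=e^{-L}+\frac1{f(x)}\sum_{|i|\le Rb}(A_i+T_i).
\end{aligned}
$$

Suppose that $|i|\le(R-1)b$ and $0\le\lambda^-\le\Lambda_t\le\lambda^+$ on $\bigcup_{|j|\le b}Q_{i+j}$. Splitting the kernel sum into these cubes and the rest gives

$$
\Psi^\theta(x,\lambda^+)-\eta(x)f(x)\le a_t^\theta(z)\le\Psi^\theta(x,\lambda^-)+\eta(x)f(x),\qquad z\in Q_i. \tag{3}
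$$

The value $\lambda^+=\infty$ is allowed, as a limit.

**Lemma 1.** *For every realization and every $x\in S$ with $L^2\eta(x)\le c_1$,*

$$
\max_\theta\ \sup_{t\ge0}\ \sup_{z\in Q_0(x)}|a_t^\theta(z)-r_t^\theta(x)|\le CL^2\eta(x)f(x).
$$

*Proof.* If $g(x)=0$, apply (3) with $\lambda^-=0$ and $\lambda^+=\infty$. Suppose $g(x)>0$, and omit $x$ from $\eta$ and $\ell_t$. Since $\ell_t$ increases continuously and strictly to infinity, we can use it as the time variable. Define $L_*\in[0,L]$ by $L^2\eta e^{L_*}=c_1$. For $\ell=\ell_t\le L_*$, put

$$
\zeta_i(\ell)=\min\Big\{1,\ \sup_{s\le t,\ z\in Q_i}|g(x)\Lambda_s(z)-\ell_s|\Big\},\qquad
\mu_k(\ell)=\max_{|i|\le kb}\zeta_i(\ell).
$$

With $\beta_s(z)=a_s(z)/r_s(x)$, the definitions give

$$
g(x)\Lambda_t(z)-\ell_t=\int_0^t\Big(\frac1{\beta_{\sigma(s)}(z)}-1\Big)\,d\ell_s. \tag{4}
$$

Take $k<R$, $|i|\le kb$, $z\in Q_i$, and $s\le t$, and suppose $\zeta_i(\ell)<1$. The points of $Q_i$ alone give $a_s(z)\ge k_*f(x)e^{-\ell_s-1}-\eta f(x)$. Therefore

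$$
\beta_s(z)\ge k_*/e-\eta e^\ell\ge k_*/6. \tag{5}
$$

Put $\mu=\mu_{k+1}(\ell)$ and $v=\mu+\eta e^\ell\le2$. If $\mu<1$, then (3) gives

$$
e^{-\mu}-\eta e^\ell\le\beta_s(z)\le e^\mu+\eta e^\ell,
$$

so $|\beta_s(z)-1|\le v+v^2\le3v$. The identity $1/\beta-1=(1-\beta)+(1-\beta)^2/\beta$ and (5) yield

$$
|1/\beta_s(z)-1|\le\varphi(v):=v+C_1v^2.
$$

If $\mu=1$, the same bound follows from (5) alone.

The function $\sigma$ is constant just to the right of each time. Hence (4) and (5) show that $\zeta_i$ is continuous up to and including the time at which it reaches $1$. Applying (4) until that time, we obtain

$$
\mu_k(\ell)\le\int_0^\ell\varphi\big(\mu_{k+1}(u)+\eta e^u\big)\,du,\qquad k<R. \tag{6}
$$

Let $w(\ell)=2\eta\ell e^\ell$. On $[0,L_*]$ we have $C_1\eta e^\ell(2\ell+1)^2\le1$, and so $w'\ge\varphi(w+\eta e^\ell)$. Since $\varphi$ is increasing, and $C_2$-Lipschitz on $[0,2]$, (6) implies

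$$
(\mu_k-w)_+(\ell)\le C_2\int_0^\ell(\mu_{k+1}-w)_+(u)\,du.
$$

We iterate from $\mu_R\le1$, as in the usual propagation estimates for particle systems:

$$
(\mu_1-w)_+\le\frac{(C_2L)^{R-1}}{(R-1)!}\le e^{-L}\le\eta.
$$

Thus $\mu_1(\ell)\le3L\eta e^\ell<1$. By (3) with $i=0$,

$$
|a_t^\theta(z)-r_t^\theta(x)|\le f(x)\big(2\mu_1(\ell)e^{-\ell}+\eta\big)\le7L\eta f(x)\qquad\text{when }\ell_t\le L_*.
$$

At later times, monotonicity puts both $a_t^\theta(z)$ and $r_t^\theta(x)$ in $[0,f(x)(e^{-L_*}+7L\eta)]$. Since $e^{-L_*}=L^2\eta/c_1$, the lemma follows. ∎

Choose $C_0=C_0(q,K)$ so that all cubes $Q_i$ with $|i|\le Rb$ lie within $H=C_0L^2h$ of $x$. With the convention $0/0=0$, define

$$
\omega(x)=\frac1{(2H)^q}\int_{|v-x|\le H}\Big[\frac{|f(v)-f(x)|}{f(x)}+\frac{|g(v)-g(x)|}{\max\{g(v),g(x)\}}\Big]dv,
$$

$$
\varepsilon=e^{-L}+\int_Sf\,\min\big\{1,\ \omega+(Nh^qf)^{-1/2}\big\}. \tag{7}
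$$

**Lemma 2.** *Let $W=\int\max_\theta\sup_t|a_t^\theta(x)-r_t^\theta(x)|\,dx$. Then*

$$
\int_Sf\,\mathbb E\min(1,\eta)\le CL^{2q}\varepsilon,\qquad \mathbb EW\le CL^{2q+2}\varepsilon.
$$

*Proof.* The empirical average in $A_i$ has mean $\int_{Q_i}K_h(z-v)\Psi^\theta(v,\lambda)\,dv$. Each expression in the minimum defining $\Psi^\theta$ is 1-Lipschitz in $f$. Each also has the form $f-\psi(g)$, with $\psi$ concave and nondecreasing, $\psi(0)=0$, and $\psi\le f$. Such a function satisfies $\psi(u)-\psi(u')\le f\cdot(1-u'/u)$ for $u>u'$. Consequently

$$
|\Psi^\theta(v,\lambda)-\Psi^\theta(x,\lambda)|\le|f(v)-f(x)|+f(x)\frac{|g(v)-g(x)|}{\max\{g(v),g(x)\}}.
$$

The biases therefore contribute at most $CL^{2q}f(x)\omega(x)$ to $\sum_iA_i$.

For the fluctuations we use the bracketing inequality (van der Vaart 2000, Corollary 19.35). For a class $\mathcal F$ with envelope $\Phi$ and $L^2(P)$ bracketing numbers $N_{[\,]}(\gamma)$, it gives

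$$
\mathbb E\sup_{\phi\in\mathcal F}|P_N\phi-P\phi|\le\frac C{\sqrt N}\int_0^{\|\Phi\|_{L^2(P)}}\sqrt{1+\log N_{[\,]}(\gamma)}\,d\gamma.
$$

Because $K$ is Lipschitz and decays exponentially, the functions $K((z-\cdot)/h)$ on $Q_i$ have a uniform $\gamma$-net of size $C\gamma^{-2q}$, for $\gamma\le1$. The indicators in $A_i$ are nested in $\lambda$, so $C\gamma^{-2}$ brackets of size $\gamma\sqrt{F(Q_i)}$ cover them. The products are covered by $C\gamma^{-2q-2}$ brackets of size $C\gamma\sqrt{F(Q_i)}$, and have envelope $\|K\|_\infty1_{Q_i}$. The expected fluctuation in $A_i$ is thus at most $Ch^{-q}\sqrt{F(Q_i)/N}$.

There are at most $CL^{2q}$ cubes, with total probability at most $(2H)^qf(x)(1+\omega(x))$. By Cauchy–Schwarz,

$$
\frac1{f(x)}\sum_{|i|\le Rb}\mathbb EA_i\le CL^{2q}\Big[\omega(x)+\sqrt{\frac{1+\omega(x)}{Nh^qf(x)}}\Big].
$$

Also $\int\mathbb ET_i\,dx\le e^{-L}$ for each $i$, since $\int F(Q_j(x))\,dx\le h^q$ for each $j$. Using the trivial bound $1$ where $\omega>1$ proves the first claim.

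Where Lemma 1 does not apply, including outside $S$, the integrand of $W$ is at most $\max(a_0,f)\le f+|a_0-f|$. By (3) at $t=0$,

$$
\int|a_0-f|=2\int(f-a_0)_+\le2\int_Sf\min(1,\eta).
$$

Hence $W\le CL^2\int_Sf\min(1,\eta)$, which proves the second claim. ∎

### 4.2. A Finite-Sample Guarantee

**Lemma 3.** *Let $r^{(0)}=f$ and $r^{(j+1)}=r^{(j)}\exp(-\Delta_jg/r^{(j)})$ on $S$, where $\Delta_j>0$ for $0\le j<J$. Suppose each round removes mass $\delta_j=\int(r^{(j)}-r^{(j+1)})\le\delta$, and put $\rho'=\sum_j\delta_j$. Then*

$$
\int\big(f-r^{(J)}-\rho'g_{\rho'}\big)_+\le\frac\delta8\log_+\Big(\frac{\rho'}\delta-1\Big)+5\delta.
$$

*Proof.* Work on $S\cap\{g>0\}$ with the measure $d\nu=g\,dx$, and put $y_j=r^{(j)}/g>0$. In particular, $\rho'<p$. Let $B_j=\sum_{k\ge j}\delta_k$. Since $B_j<\int y_j\,d\nu$, there is a unique $\lambda_j$ with $\int\min(y_j,\lambda_j)\,d\nu=B_j$. Define

$$
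P_j=y_0-y_j+\min(y_j,\lambda_j).
$$

This is the $\nu$-density selected by running $j$ rounds and choosing the remaining mass by exact capping. We have $gP_0=\rho'g_{\rho'}$ and $gP_J=f-r^{(J)}$. It suffices to sum $\Pi_j=\int(P_{j+1}-P_j)_+\,d\nu$.

Fix $j$. Write $y=y_j$, $\Delta=\Delta_j$, $\lambda=\lambda_{j+1}$, and $u=y(1-e^{-\Delta/y})$. The difference

$$
\psi:=P_{j+1}-P_j=\min(y,u+\lambda)-\min(y,\lambda_j)
$$

has integral zero, which forces $\lambda_j\ge\lambda$. Hence $\psi=0$ on $\{y\le\lambda\}$, and $\psi\le u$ everywhere. Thus $\Pi_j\le\delta_j$, and the rounds with $B_{j+1}<3\delta$ contribute at most $4\delta$ in total.

Now suppose $B_{j+1}\ge3\delta$. On $\{y>\lambda\}$ we have $\Delta-\Delta^2/(2\lambda)\le u\le\Delta$, and $\psi$ lies between $0$ and $u+\lambda-\lambda_j$. Unless $\psi$ vanishes a.e., it takes both signs. Its values then lie in an interval $[-\alpha,\alpha']$ of length $\Delta^2/(2\lambda)$. Its positive and negative parts both have integral $\Pi_j$, so

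$$
\nu(y>\lambda)\ge\frac{\Pi_j}\alpha+\frac{\Pi_j}{\alpha'}\ge\frac{8\lambda\,\Pi_j}{\Delta^2}.
$$

Put $I=\int\min(y,\lambda)\,d\nu$. Then $I\ge B_{j+1}$ and $I\ge\lambda\nu(y>\lambda)$, so $\Pi_j\le I(\Delta/\lambda)^2/8$.

The inequality $1-e^{-v}\ge v/(1+v)$ gives $u\ge\Delta\min(y,\lambda)/(\lambda+\Delta)$. Integrating, we find $\Delta/\lambda\le\delta_j/(I-\delta_j)$. Since $I/(I-\delta)^2$ decreases for $I>\delta$,

$$
\Pi_j\le\frac{\delta\,\delta_j}8\,\frac{B_{j+1}}{(B_{j+1}-\delta)^2}
\le\frac\delta8\int_{B_{j+1}}^{B_j}\frac{v-\delta}{(v-2\delta)^2}\,dv.
$$

These intervals are disjoint and lie in $[3\delta,\rho']$. Their contributions sum to at most $\frac\delta8\{\log_+(\rho'/\delta-1)+1\}$. ∎

**Theorem 1.** *For every $f$, $g$, $h>0$, $M\ge1$, $L\ge1$, and $1\le n<pN$, with $\varepsilon$ given by (7),*

$$
d_n\le\frac Mn\Big(\frac18\log_+\frac nM+5\Big)+C\,\frac Nn\,L^{2q+3}\varepsilon+\frac1{\sqrt n}.
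$$

*Proof.* Let $\rho=n/N$ and $\tau=\tau(\rho)$. Let $T$ be the time of the $n$th selection. If fewer than $n$ points have positive weight, let $T$ be a time after all of them have been selected. In either case $n-|D_T|\le(n-|O_\tau|)_+$. By (1),

$$
n\,d_n\le\mathbb E|D_T\setminus O_\tau|+\sqrt n.
$$

Each kernel integrates to one, so

$$
\frac{|D_T\setminus O_\tau|}N=\int(a_0^\tau-a_T^\tau)
\le\int(r_0^\tau-r_T^\tau)+2W
=\int(f-r_T-\rho g_\rho)_++2W.
$$

In the same way, $\big||D_t|/N-\int(f-r_t)\big|\le W$ for all $t$. Every round of (2) therefore removes mass at most $\delta=M/N+2W$, and $\rho'=\int(f-r_T)\le\rho+W$. Moreover,

$$
\int(\rho'g_{\rho'}-\rho g_\rho)_+=(\rho'-\rho)_+\le W.
$$

Lemma 3 is deterministic, so it applies to the random rounds, with the last one cut at $T$. It gives

$$
\frac{|D_T\setminus O_\tau|}N\le\frac\delta8\log_+\frac\rho\delta+5\delta+3W.
$$

Finally, $v\log_+(1/v)\le Lv+e^{-L}$ for $v>0$, and hence

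$$
\delta\log_+\frac\rho\delta\le\frac MN\log_+\frac nM+2LW+e^{-L}.
$$

Take expectations and apply Lemma 2. ∎

**Remark 1.** Suppose $g\equiv1$, $\int\sqrt f<\infty$, and $\|f(\cdot+z)-f\|_1=O(|z|^s)$ for some $s\in(0,1]$. Then $\varepsilon=O(e^{-L}+(L^2h)^s+(Nh^q)^{-1/2})$. Taking $h=N^{-1/(2s+q)}$ and $L=\log N$ gives

$$
d_n\le\frac Mn\Big(\frac18\log_+\frac nM+5\Big)+O\Big(\frac Nn\,N^{-s/(2s+q)}(\log N)^{2q+5}\Big).
$$

With $s=1$, this covers the normal, gamma, exponential, and Gaussian mixture densities in the experiments of Shang et al. Their theorem does not cover $g\equiv1$ for these densities, because the supports have infinite volume.

### 4.3. Optimality at Every Subsample Size

Now let $N\to\infty$, and consider the conditions

$$
h\to0,\qquad Nh^q\to\infty,\qquad M/N\to0. \tag{8}
$$

Under the first two, $\omega(x)\to0$ for fixed $L$ and a.e. $x\in S$. Indeed, almost every $x$ is a Lebesgue point of both $f$ and $1_{\{g>0\}}$, and a point of approximate continuity of $g$. By dominated convergence, $\varepsilon\to e^{-L}$. We can therefore let $L\to\infty$ slowly enough that

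$$
L^{2q+3}\{\varepsilon+(Nh^q)^{-1}\}\to0. \tag{9}
$$

**Lemma 4.** *Let $g$ be regular, $h\to0$, $Nh^q\to\infty$, and $0<t=t_N\to0$. Then, for any round sizes, $\mathbb E|D_t\triangle O_t|=o(Nt)$.*

*Proof.* Choose $L$ as in (9). Let $\eta'$ be $\eta$ computed after replacing $(X_1,E_1)$ by an independent copy. Then

$$
\eta(X_1)\le\eta'(X_1)+\frac{CL^{2q}}{Nh^qf(X_1)},
$$

so Lemma 2 shows that $L^2\eta(X_1)\to0$ in probability. By Lemma 1 and (2), both $a_0(X_1)$ and $a_t(X_1)$ converge to $f(X_1)$ in probability.

The estimate $a_0$ is independent of the clocks, and $\Lambda_t\ge t/a_0$. Hence

$$
\frac{\mathbb E|O_t\setminus D_t|}{Nt}\le\mathbb E\Big(\frac{g(X_1)}{f(X_1)}-\frac{1-e^{-tg(X_1)/a_0(X_1)}}t\Big)_+\to0,
$$

by dominated convergence with the integrable majorant $g(X_1)/f(X_1)$. Also $\mathbb E|O_t|/(Nt)=m(t)/t\to1$. Since $|D_t\triangle O_t|=2|O_t\setminus D_t|+|D_t|-|O_t|$, it remains to prove that $\limsup\mathbb E|D_t|/(Nt)\le1$.

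The selection rates give

$$
\mathbb E|D_t|=\mathbb E\int_0^t\sum_{j\notin D_s}\frac{g(X_j)}{a_{\sigma(s)}(X_j)}\,ds.
$$

If a cube $Q$ contains $k$ remaining points at time $s$, then $a_{\sigma(s)}\ge a_s\ge kK(0)/(2Nh^q)$ on $Q$. Its contribution to the sum is thus at most $CN\int_Q\bar g_h$, whatever the value of $k$. This is the covering argument of Devroye and Wagner (1980).

Fix $\gamma>0$. Call $Q$ *bad* if $\inf_Qa_t<\gamma$ or $\operatorname{ess\,sup}_Qg>1/\gamma$. Using the covering bound on bad cubes and $a_{\sigma(s)}\ge a_t$ on the others,

$$
\frac{\mathbb E|D_t|}{Nt}\le\mathbb E\frac{\min\{g(X_1),1/\gamma\}}{\max\{a_t(X_1),\gamma\}}
+C\int\bar g_h(x)\,P(Q_0(x)\text{ is bad})\,dx.
$$

By bounded convergence, the first term has limit at most $\int g=1$. By Lemmas 1 and 2 and (2), $P(\inf_{Q_0(x)}a_t<\gamma)\to0$ in measure on $\{f>2\gamma\}$. Since $\bar g_h\to\bar g_0$ in $L^1$, the second term has limit superior at most

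$$
C\int\bar g_0\,1\{f\le2\gamma\ \text{ or }\ \bar g_0\ge1/\gamma\}.
$$

This tends to zero with $\gamma$, because $\bar g_0$ is integrable and vanishes outside $S$. ∎

**Theorem 2.** *Let $f$ be any density, and assume (8).*

*(a) For every target function $g$ and every $\alpha\in(0,p)$, $\max_{\alpha N\le n<pN}d_n\to0$.*

*(b) If $g$ is regular, then $\max_{1\le n<pN}d_n\to0$. Moreover, uniformly over these $n$,*

$$
d(\mathcal S_n,G)=\int\Big(g-\frac Nnf\Big)_++o(1), \tag{10}
$$

*which matches the lower bound of Proposition 1 for arbitrary selection rules.*

*(c) If $g$ is regular and $n$ is fixed, the law of $(Z_1,\dots,Z_n)$ converges to $G^n$ in total variation.*

*Proof.* Part (a) follows from Theorem 1 and (9).

For (c), fix $\gamma>0$ and an integer $J$, and put $t_k=k\gamma/N$ for $0\le k\le J$. By Lemma 4, with probability tending to one, $D_{t_k}=O_{t_k}$ for all $k$. The increments of $|O_{t_k}|$ converge jointly to independent Poisson variables with mean $\gamma$. Let $\mathcal E$ be the event that $|O_{t_J}|\ge n$ and no increment exceeds one. Then

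$$
\limsup P(\mathcal E^c)\le P(\mathrm{Poisson}(J\gamma)<n)+J\gamma^2.
$$

When $\mathcal E$ occurs and the sets agree, DS and the oracle select the same first $n$ points in the same order.

Given the index sets $O_{t_k}$, the data points are independent. A point entering at step $k$ has density proportional to

$$
\frac N\gamma\big\{\min(f,t_kg)-\min(f,t_{k-1}g)\big\},
$$

which converges to $g$ in $L^1$ by dominated convergence. Taking $J\gamma$ large and $J\gamma^2$ small proves (c).

For (b), it suffices to consider sequences along which $n/N$ has a positive limit, or $n$ is constant, or $n\to\infty$ with $n/N\to0$. The first case is (a). The second follows from (c), since $\mathrm{TV}(G_\rho,G)\to0$ as $\rho\to0$.

In the third case, $\tau=\tau(n/N)\to0$ and $N\tau/n\to1$. One of $\mathcal S_n$ and $D_\tau$ contains the other, so

$$
|\mathcal S_n\setminus O_\tau|\le|D_\tau\triangle O_\tau|+(n-|O_\tau|)_+ .
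$$

Lemma 4 and (1) now give $d_n\to0$. Finally, (10) follows from Proposition 1 and $d(\mathcal S_n,G)\le d_n+\mathrm{TV}(G_{n/N},G)$. ∎

Regularity can be removed by trimming a vanishing part of the target, without any knowledge of $f$.

**Corollary 1.** *Let $g$ be any probability density, and assume (8). There are compact sets $\Gamma_N$, depending only on $g$ and the bandwidths, with the following property. For every $f$ that is positive a.e. on $\{g>0\}$, Procedure 1 run with $g^{(N)}=g1_{\Gamma_N}$ satisfies the conclusion of Theorem 2(c). It also satisfies (10) uniformly over $n\le\alpha N$, for each $\alpha<p$.*

*Proof.* Lusin's theorem gives increasing compact sets, with $G$-measure tending to one, on each of which $g$ is continuous. For each such set $\Gamma$, the function $g1_\Gamma$ is bounded, compactly supported, and upper semicontinuous. Its envelopes therefore converge to it in $L^1$. Let $\Gamma_N$ run through these sets slowly enough that the envelope of $g^{(N)}$ at bandwidth $h_N$ converges to $g$ in $L^1$.

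Replacing $g$ by $g^{(N)}$ increases $\varepsilon$ by at most

$$
2F(g^{(N)}\ne g)+\sup_{|z|\le H}\|f(\cdot+z)-f\|_1,
$$

which tends to zero for fixed $L$. Thus (9) can still be arranged, and Theorem 1 applies to $g^{(N)}$ for $n\le\alpha N$ and large $N$. Beyond this, the proofs of Lemma 4 and Theorem 2 use only the $L^1$ convergence of the envelopes and dominated convergence with majorant $g$. Both remain valid, since $g^{(N)}\uparrow g$ a.e. Passing from $g^{(N)}$ to $g$ in (10) costs $O(\|g-g^{(N)}\|_1)$. ∎

Corollary 1 covers every pair $(f,g)$ allowed by the theorem of Shang et al., with $f$ now unknown. In addition, the integral in (10) vanishes exactly when $n\le N\operatorname{ess\,inf}_{g>0}f/g$. For a uniform target, this is the "deviation point" that they derive heuristically. Theorem 2 proves that DS attains it and remains optimal beyond it.

## 5. Sharpness of the Guarantees

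In this section the examples use the uniform target on $[0,1]^q$. Let $B$ be the half of the cube where $x_1<1/2$. For $0<\gamma<1$, let $f_\gamma$ equal $\gamma$ on $B$ and $2-\gamma$ on the other half.

### 5.1. A Fixed Number of Rounds

Shang et al. take $M=\max\{100,\lfloor n/U\rfloor\}$ for a fixed integer $U$. Use this rule with $n=\lfloor\rho N\rfloor$, $h\to0$, and $Nh^q\to\infty$, and define

$$
e_U=\sup_{f,\ g,\ 0<\rho<p}\ \limsup_{N\to\infty}d_n .
$$

**Theorem 3.** *For every $U\ge1$, we have $e_U>0$ and*

$$
\frac{\log U-\log(1+\log U)-2}{8U}\le e_U\le\frac{\log U+40}{8U}.
$$

*Proof.* The upper bound follows from Theorem 1 and (9). For the lower bound, take $f=f_{1/2}$ and $\rho=1/2$, so that $G_\rho$ is uniform. Let $N$ run through multiples of $2U$.

The function $r_t$ is constant on each half of the cube. Since $\mathbb EW\to0$, the mass removed in each round converges in probability to $\Delta_*=1/(2U)$. The length of a round depends continuously on this mass and on the two starting values. By induction, the values after $j$ rounds converge to the deterministic pair $(y_j,y_j')$ defined as follows. Start from $(1/2,3/2)$, and subtract

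$$
u_j=y_j(1-e^{-\Delta_j/y_j}),\qquad u_j'=y_j'(1-e^{-\Delta_j/y_j'}),
$$

with $\Delta_j$ chosen so that $u_j+u_j'=2\Delta_*$.

Uniformly in $t$, the number of remaining points in $B$, divided by $N$, differs from $\int_Br_t$ by at most

$$
W+\frac1N\sum_j\Big|\int_BK_h(z-X_j)\,dz-1_B(X_j)\Big|. \tag{11}
$$

This has mean tending to zero. The expected fraction of $\mathcal S_n$ in $B$ therefore tends to $1/2-y_U$, and $e_U\ge y_U>0$.

Both $ye^{-\Delta/y}$ and $y(1-e^{-\Delta/y})$ increase with $y$. Hence $y_j\le y_j'$ and $u_j\le\Delta_*\le u_j'\le\Delta_j$. Since $y_j+y_j'\ge1$, we also have $y_j'\ge1/2$. With $k=U-j$ and $z=y_U/\Delta_*$, the bound $u_j\le\Delta_*$ gives

$$
k\Delta_*\le y_j\le(k+z)\Delta_* .
$$

The difference $u_j'-u_j$ is nondecreasing in $\Delta_j$, so we bound it below by its value at $\Delta_*$. Using $v-v^2/2\le1-e^{-v}\le v-v^2/2+v^3/6$,

$$
u_j'-u_j\ge\frac{\Delta_*^2}{2y_j}-\frac{\Delta_*^2}{2y_j'}-\frac{\Delta_*^3}{6y_j^2}
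\ge\Delta_*\Big[\frac1{2(k+z)}-\Delta_*-\frac1{6k^2}\Big].
$$

The left sides sum to $2y_U$. Summing over $k=1,\dots,U$ gives

$$
4z\ge\log U-\log(1+z)-2.
$$

If $z\le\log U$, this proves the lower bound, because $y_U=z/(2U)$. If $z>\log U$, the bound is immediate. ∎

For $U=1$, the recursion gives $y_1=v^3/2\approx0.106$, where $v^3+3v=2$. This is the source of the 39.4% in Section 1.

### 5.2. Necessity of the Tuning Conditions

**Theorem 4.** *Suppose that given sequences $h$ and $M$ yield $\max_{1\le n<N}d_n\to0$ for the uniform target and every $f_\gamma$. Then (8) holds.*

*Proof.* Suppose $h\to h_0\in(0,\infty]$ along a subsequence. By equicontinuity and the law of large numbers, $N^{-1}\sum_jK((x-X_j)/h)$ converges in probability, uniformly on the cube, to a continuous positive function $\chi$. The limiting density of $Z_1$ is proportional to $f_\gamma/\chi$. This density has a jump, so it is not uniform. Hence $h\to0$.

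Next suppose $Nh^q$ is bounded along a subsequence, say $K(0)+2Nh^q\le A$. The initial weights are proportional to

$$
w_i=1\Big/\sum_jK\big((X_i-X_j)/h\big)\le1/K(0),
$$

and $\mathbb E\sum_iw_i^{-1}\le NA$. By the Markov and Cauchy–Schwarz inequalities, $\sum_iw_i\ge N/(8A)$ with probability at least $7/8$. Since $B$ contains $N\gamma/2$ points on average,

$$
P(Z_1\in B)\le\frac18+\frac{4\gamma A}{K(0)}.
$$

This is below $1/4$ for small $\gamma$, a contradiction. Hence $Nh^q\to\infty$.

Finally, suppose $M\ge\alpha N$ along a subsequence, with $\alpha>0$. Take $f_{1/2}$ and $n=\lfloor N/2\rfloor$, so that there are at most $\lceil1/\alpha\rceil$ rounds. Until the $n$th selection, the two values $y\le y'$ of $r_t$ satisfy $y+y'\ge1-2W$. On the event $W\le1/6$, whose probability tends to one, $y'$ stays in $[1/3,3/2]$. By (2), each round then lasts at most $\frac32\log\frac92<3$, and leaves the smaller value at least $ye^{-3/y}$. Its final value is thus bounded below by a positive constant depending only on $\alpha$. By (11), $d_n$ stays away from zero. Hence $M/N\to0$. ∎

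The first two conditions in (8) are those that characterize $L^1$ consistency of a single kernel estimate (Devroye 1983). Repeated estimation from adaptively depleted data therefore needs no stronger bandwidth condition.

## 6. Conclusions

With kernel estimates and updating, the DS algorithm asymptotically matches the best selection rule that knows the data density. This holds across subsample sizes, for every density, exactly under the tuning conditions (8). A fixed number $U$ of rounds leaves a worst-case error asymptotic to $\log U/(8U)$, so $U$ should grow when a positive fraction of the data is selected.

The results have three limits. For growing $n$, our distance permits a vanishing fraction of unmatched points and is weaker than total variation of the joint law. We do not claim that the estimation term in Theorem 1 is optimal. The analysis also does not cover the fixed-size Gaussian mixture estimator used in the experiments of Shang et al.

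## References

Block A, Polyanskiy Y (2023) The sample complexity of approximate rejection sampling with applications to smoothed online learning. *Proc. 36th Conference on Learning Theory*.

Delyon B, Portier F (2016) Integral approximation by kernel smoothing. *Bernoulli* 22(4):2177–2208.

Devroye L (1983) The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11(3):896–904.

Devroye L, Wagner TJ (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* 8(2):231–239.

Gordon L (1983) Successive sampling in large finite populations. *Ann. Statist.* 11(2):702–706.

Hassanaly M, Perry BA, Mueller ME, Yellapantula S (2021) Uniform-in-phase-space data selection with iterative normalizing flows. arXiv:2112.15446.

Ohlsson E (1998) Sequential Poisson sampling. *J. Official Statist.* 14(2):149–162.

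Rosén B (1972) Asymptotic theory for successive sampling with varying probabilities without replacement, I. *Ann. Math. Statist.* 43(2):373–397.

Rubin DB (1987) Comment on "The calculation of posterior distributions by data augmentation." *J. Amer. Statist. Assoc.* 82(398):543–546.

Shang B, Apley DW, Mehrotra S (2022) Diversity subsampling: Custom subsamples from large data sets. arXiv:2206.10812 (the version cited here). Journal version: *INFORMS J. Data Sci.* 2(2):161–182, 2023.

Shin S, Pang J, Jun KS (2026) Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639.

Skare Ø, Bølviken E, Holden L (2003) Improved sampling-importance resampling and reduced bias importance sampling. *Scand. J. Statist.* 30(4):719–737.

Thams N, Saengkyongam S, Pfister N, Peters J (2023) Statistical testing under distributional shifts. *J. Roy. Statist. Soc. Ser. B* 85(3):597–663.

van der Vaart AW (2000) *Asymptotic Statistics* (Cambridge University Press).
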